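\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{Abrupt onset of exponential multistability in Hebbian random replicators with a small ratio of traits to species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the stable fixed points of $N$ replicators whose fully connected Hebbian couplings are built from $\alpha N$ random binary traits. At co-operation pressure $u>\alpha/2$ there is exactly one. We prove that for sufficiently small $\alpha$ a typical sample has exponentially many at each $0<u<\alpha/2$. The exponent does not vanish at the transition. It jumps, with no critical window, from zero to a value asymptotic to $\alpha\log(1/\alpha)$ as $\alpha\to0$. To leading order this is the largest value that competitive exclusion allows. Near the transition the count follows from a stronger statement: for small $\alpha$, any community chosen independently of the traits, of size comparable to $\alpha N$ and a fixed fraction below an explicit stability bound $\phi_cN$, is with high probability close to a stable state. For arbitrary $\alpha$ we show that the exponent is of order $\phi_c\log(1/\phi_c)$ whenever $\phi_c$ is small. The rest of the non-ergodic phase is not covered.
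\end{abstract}

\section{Introduction}

Large systems of randomly interacting species have been used to study the stability of ecosystems since the work of May \cite{May}. In the random replicator model of Diederich and Opper \cite{DO,OD} one parameter, the co-operation pressure $u$, separates a phase with a single stable community from a phase in which the outcome depends on history. Random Lotka--Volterra models show the same scenario \cite{BBC}.

Couplings of Hebbian form arise when each of the $N$ species carries $\alpha N$ binary traits and two species compete to the extent that their traits agree \cite{OF,O,SF}. Galla \cite{G} analysed the dynamics of this model with generating functionals. For $\alpha<1/2$ he found a transition at $u=\alpha/2$ at which the integrated response diverges and the order parameters jump. His theory stops at this line. He suggested that exponentially many fixed points may lie below it, and left the nature of that phase open. The later study of the Lotka--Volterra version \cite{RCG}, and the rigorous results for Wishart couplings in \cite{AHMN}, describe the regime with a unique equilibrium.

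In related ecological models, equilibria have mostly been counted by averaging over the disorder or by the replica method \cite{DO,Ros,LR}. Averages can exceed typical numbers by an exponential factor \cite{LLR}, so they do not settle the question. Rigorous counts for typical samples are available for pure spherical spin glasses \cite{Subag}, but we know of none for the Hebbian model. In the standard examples, the exponential growth rate of the number of equilibria vanishes continuously as the phase with one equilibrium is approached \cite{FW,LLR}.

In this paper we prove that the fully connected Hebbian model behaves differently when $\alpha$ is small. Exponentially many stable states are then present at each $0<u<\alpha/2$, and their growth rate is discontinuous at the transition. Immediately below it, the number of stable communities reaches the bound set by competitive exclusion, to leading order in the exponent. The reason is that almost any community of admissible size can be stabilised by adding a few species that balance its traits. We first define the model and state the results. We then construct balanced communities and use them to treat the neighbourhood of the transition, and finally turn to weak co-operation pressure.

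\section{Model definitions}

The traits $\xi_i^\mu$, with $1\le i\le N$ and $1\le\mu\le P$, are independent uniform signs. We fix a rational $\alpha>0$ and let $N\to\infty$ along values for which $P=\alpha N$ is an integer. The couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$, and $J_{ii}=2u>0$. The concentrations $x_i\ge0$ obey
\begin{equation}\label{dyn}
\dot x_i=-x_i\big[(Jx)_i-\lambda\big],\qquad \lambda=N^{-1}x^TJx,\qquad \sum_ix_i=N .
\end{equation}
This is the noiseless, fully connected model of \cite{G}. Let $A$ be the $N\times P$ matrix $(\xi_i^\mu/\sqrt N)$ and put $\eps=\alpha-2u$. Then $J=AA^T-\eps I$, and the function
\begin{equation}\label{F}
F(x)=x^TJx=\|A^Tx\|^2-\eps\|x\|^2
\end{equation}
satisfies $\dot F=-2\sum_ix_i[(Jx)_i-\lambda]^2\le0$ along (\ref{dyn}).

A \emph{stable state} is a local minimiser of $F$ on the simplex. Its support is a \emph{stable community}, and $\cN$ is the number of stable communities. For each sample and all but finitely many $u$, the Hessian of $F$ is non-singular along every face of the simplex. Each face then has at most one fixed point in its relative interior, and $\cN$ is exactly the number of asymptotically stable fixed points of (\ref{dyn}).

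For $u>\alpha/2$ the function $F$ is strictly convex, so $\cN=1$ in every sample. For $0<u<\alpha/2$ we define
\begin{equation}\label{phic}
\phi_c=\big(\sqrt\alpha-\sqrt{\alpha-2u}\,\big)^2 .
\end{equation}
This quantity increases from $0$ to $\alpha$ as $u$ increases from $0$ to $\alpha/2$. Since $2u=2\sqrt{\alpha\phi_c}-\phi_c$, we have
\begin{equation}\label{ucomp}
\tfrac12\sqrt{\alpha\phi_c}\le u\le\sqrt{\alpha\phi_c}.
\end{equation}

We write $A_T$ for the rows of $A$ in a set $T$, and $\one_T$ for the indicator vector of $T$. The limit $N\to\infty$ is always taken first, and ``w.h.p.'' means with probability tending to one. The constants $c,C>0$ are absolute, except in Section 5 where they may depend on $\delta$. We use three standard results.

\begin{itemize}
\item[(R1)] (Marchenko--Pastur, Bai--Yin; see \cite{BS}.) Let $T$ be deterministic with $|T|/N\to\phi\in(0,\alpha)$. The singular values of $A_T$ have a limiting law whose support starts at $\sqrt\alpha-\sqrt\phi$, and the smallest of them converges to this value. For $0<z<(\sqrt\alpha-\sqrt\phi)^2$, the trace $N^{-1}\tr(A_TA_T^T-z)^{-1}$ converges to the smaller root $g$ of $zg^2-(\alpha-\phi-z)g+\phi=0$. Also $\|A\|\to1+\sqrt\alpha$. These limits hold in probability.
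\item[(R2)] (Talagrand \cite{Tal}.) A convex $1$-Lipschitz function of independent signs deviates from its mean by $t$ or more with probability at most $Ce^{-ct^2}$.
\item[(R3)] (Hanson--Wright \cite{RV}.) If the $X_\mu$ are independent and $\E e^{sX_\mu}\le e^{s^2}$ for all real $s$, then
$\Prob(|X^TMX-\E X^TMX|\ge t)\le2\exp[-c\min(t^2/\|M\|_F^2,\,t/\|M\|)]$.
\end{itemize}

\section{Stable states below the transition}

\subsection{Results}

\begin{theorem}\label{count}
(a) For every $\delta\in(0,1/2)$ there is $\alpha_1(\delta)>0$ such that, if $\alpha\le\alpha_1(\delta)$, then w.h.p.
\[
1-\delta\le\frac{\log\cN}{N\phi_c\log(1/\phi_c)}\le1+\delta
\qquad\text{simultaneously for all } u\in[\delta\alpha,\alpha/2).
\]
(b) There are absolute constants $c_0,\phi_0>0$ such that, for all fixed $\alpha$ and $0<u<\alpha/2$ with $\phi_c\le\phi_0$, w.h.p.
\[
c_0\le\frac{\log\cN}{N\phi_c\log(1/\phi_c)}\le2 .
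\]
\end{theorem}

Since $\phi_c<\alpha$, part (b) covers the whole range $0<u<\alpha/2$ when $\alpha\le\phi_0$. It also covers all sufficiently small $u$ at any $\alpha$. Part (a) is uniform in $u$, so it applies however quickly $u$ approaches $\alpha/2$ as $N$ grows. For small $\alpha$ the number of stable communities therefore passes from $1$ to $\binom NP^{1-o(1)}$ on crossing the transition, where $o(1)\to0$ as $\alpha\to0$.

The lower bound in part (a) comes from the following statement. Let $x^S=(N/|S|)\one_S$ be the state in which the species of $S$ have equal concentrations.

\begin{theorem}\label{dense}
For every $\delta\in(0,1/2)$ there is $\alpha_0(\delta)>0$ with the following property. Let $\alpha\le\alpha_0(\delta)$, and let $S_0$ be a deterministic set of species with $|S_0|/N\to\phi\in[\delta\alpha,(1-\delta)\alpha]$. Then w.h.p., for every $u<\alpha/2$ such that $\phi\le(1-\delta)\phi_c$, there is a stable state $x$ with
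\[
\|x-x^{S_0}\|\le\delta\,\|x^{S_0}\| .
\]
\end{theorem}

Such a state contains all but a fraction $\delta^2$ of the species in $S_0$, and they carry at least a fraction $1-\delta$ of the total concentration.

\subsection{The exclusion bound}

The threshold $\phi_c$ in Theorem \ref{dense} cannot be raised. It is the Hebbian counterpart of May's bound, whose role in the Gaussian model is discussed in \cite{BBC}.

\begin{proposition}\label{excl}
For $0<u<\alpha/2$ every stable community has at most $P+1$ species. For any $\alpha,\eta>0$, w.h.p.\ every stable community at every such $u$ has at most $(\phi_c+\eta)N$ species.
\end{proposition}

\begin{proof}
Let $T$ be a stable community. Then $\|A^Tv\|^2\ge\eps\|v\|^2$ for all $v$ supported on $T$ with $\sum_iv_i=0$. Hence for each $T'\subset T$ at most one eigenvalue of $A_{T'}A_{T'}^T$ lies below $\eps$. Considering the rank gives $|T|\le P+1$.

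For the second claim we use concentration of the spectrum as in \cite{GZ}. Fix $\psi<\min(\alpha,1)$ and $t>\sqrt\alpha-\sqrt\psi$. For $|T'|=\lfloor\psi N\rfloor$ let $s_j$ be the singular values of $A_{T'}$, and put
\[
f=\sum_j(t-s_j)_+=t|T'|-\sum_js_j+\sum_j(s_j-t)_+ .
\]
The last two sums are convex $1$-Lipschitz functions of the traits, and $\E f$ is of order $N$ by (R1). By (R2), $\Prob(f\le t)$ is exponentially small in $N^2$. So w.h.p.\ every such $A_{T'}$ has at least two singular values below $t$.

Apply this to the finitely many positive multiples $\psi$ of $\eta/3$ below $\min(\alpha,1)$, with $t=\sqrt\alpha-\sqrt{\psi-\eta/3}$. If $|T|>(\phi_c+\eta)N$, one of these $\psi$ lies in $[\phi_c+\eta/3,\phi_c+2\eta/3)$. For it $t\le\sqrt\eps$, which contradicts the first paragraph.
\end{proof}

The number of sets with at most $pN$ elements is at most $(e/p)^{pN}$. This gives both upper bounds of Theorem \ref{count}. In part (a) take $\eta=\delta^3\alpha/4$ and note that $\phi_c\ge\delta^2\alpha$ by (\ref{ucomp}). In part (b) take $\eta=\phi_c/4$.

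\section{Balanced communities}

By (\ref{F}), a community $S$ with equal concentrations has a low value of $F$ when its net trait vector $m=A^T\one_S$ is short. We will show that a typical sample contains such communities, and that $F$ curves upwards around them.

\subsection{Tilted ensemble}

Let $S_0$ be a deterministic set with $k_0=|S_0|$ and $k_0/N\to\phi$. We assume that either $S_0$ is empty or $0<\phi<\alpha\le1/3$. Fix a small $\psi>0$ and a number $b>0$, and put
\[
k_1=\lfloor\psi N\rfloor,\qquad L=\log\frac1\psi,\qquad \nu=\frac\phi\psi,\qquad \beta=\frac1{1+b},\qquad\gamma=1-\beta .
\]
Let $U$ range over the sets of $k_1$ species outside $S_0$, and write $S=S_0\cup U$ and $k=k_0+k_1$. Define
\[
a_\mu=k_1^{-1/2}\sum_{i\in S_0}\xi_i^\mu,\qquad g_\mu=k_1^{-1/2}\sum_{i\in U}\xi_i^\mu,\qquad z_\mu=a_\mu+g_\mu ,
\]
so that $\|m\|^2=(k_1/N)\sum_\mu z_\mu^2$.

Throughout this section we condition on the traits of $S_0$, and $\Prob$ and $\E$ refer to the other traits. We assume that $A_{S_0}$ obeys (R1), that $P^{-1}\sum_\mu a_\mu^2\to\nu$ and that $P^{-1}\sum_\mu a_\mu^4\le3\nu^2+1$. All of this holds w.h.p.

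The tilted law $\Q_U$ has density
\[
W_U=\prod_\mu\frac{e^{-bz_\mu^2/2}}{\E\,e^{-bz_\mu^2/2}}
\]
with respect to $\Prob$. With $\rho=|U\cap U'|/k_1$ we have, uniformly in $U$ and $U'$,
\begin{align}
\log W_U&\le-\frac b2\sum_\mu z_\mu^2+\frac P2\Big(\log\frac1\beta+\nu\Big)+o(N),\label{W1}\\
\log\E\,W_UW_{U'}&\le P\Big[-\frac12\log(1-\gamma^2\rho^2)+\nu\rho\Big]+o(N).\label{W2}
\end{align}
To see this, let $g,g'$ be standard Gaussians with correlation $\rho$. Then $\E e^{-b(a+g)^2/2}=\sqrt\beta\,e^{-\gamma a^2/2}$, and
\[
\frac{\E\,e^{-b(a+g)^2/2-b(a+g')^2/2}}{\big(\E\,e^{-b(a+g)^2/2}\big)^2}
=(1-\gamma^2\rho^2)^{-1/2}\exp\Big(\frac{\gamma^2\rho a^2}{1+\gamma\rho}\Big).
\]
By the central limit theorem these formulae hold for the traits with $|a_\mu|\le a_0$, up to an error that vanishes uniformly in $a_\mu$ and $\rho$. For any other trait, Jensen's inequality gives $-\log\E e^{-bz_\mu^2/2}\le b(1+a_\mu^2)/2$, and this bounds its additional contribution to both (\ref{W1}) and (\ref{W2}). These traits contribute at most $CPb(1+\nu^2)/a_0^2$ in total. We let $a_0\to\infty$ after $N\to\infty$.

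Under $\Q_U$ the columns $\xi^\mu$ are independent. Given $g_\mu$, the signs on $U$ are uniform among those with the given sum, and the signs outside $S$ are independent and uniform. Let $v$ be a unit vector that vanishes on $S_0$ and has $\sum_{i\in U}v_i=0$. Then $X_\mu=v\cdot\xi^\mu$ satisfies
\begin{equation}\label{subg}
\E_{\Q}\big[e^{sX_\mu}\mid g_\mu\big]\le e^{s^2},\qquad \big|\E_{\Q}X_\mu^2-1\big|\le C(1+a_\mu^2)/k_1 .
\end{equation}
For the first bound, note that $X_\mu$ is conditionally centred. Separate the positive and negative entries of $v$ by the Cauchy--Schwarz inequality, and apply negative association \cite{JP} and Hoeffding's lemma to each part. For the second bound, two distinct signs on $U$ have $\E_\Q\xi_i^\mu\xi_j^\mu=(\E_\Q g_\mu^2-1)/(k_1-1)$, and $\E_\Q z_\mu^2\le\E z_\mu^2=1+a_\mu^2$.

\subsection{Return to typical samples}

The next lemma transfers very likely properties of the tilted ensemble to typical samples. The combination of a second moment with concentration is due to Frieze \cite{Fr}, and the transfer from a planted ensemble to Achlioptas and Coja-Oghlan \cite{AC}.

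\begin{lemma}\label{plant}
Let $\psi$ be below a small absolute constant, and let $b\le L^4$ and $\alpha b^2(1+\nu^2)\le\psi L^9$. Suppose that events $\cE_U$ satisfy, uniformly in $U$ and $U'$,
\begin{equation}\label{hyp}
\Q_U(\cE_U^c)\le5e^{-k_1},\qquad \E\big[W_UW_{U'};\cE_U\big]\le e^{0.9L|U\cap U'|+o(N)} .
\end{equation}
Then w.h.p.\ the average of $W_U1_{\cE_U}$ over $U$ is at least $e^{-k_1/2}$.
\end{lemma}

\begin{proof}
Let $Z'$ be this average and let $Z\ge Z'$ be the average of $W_U$. We have $\E Z'\ge1/2$. The moment generating function of the hypergeometric variable $|U\cap U'|$ is at most the binomial one \cite{Ho}, so
\[
\E Z'^2\le e^{o(N)}\big(1+2\psi e^{0.9L}\big)^{k_1}\le e^{2k_1\psi^{1/10}+o(N)} .
\]
The Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
\Prob(Z\ge1/4)\ge e^{-3k_1\psi^{1/10}} .
\end{equation}

We next show that $\log Z$ is concentrated. Up to a term that does not involve $\xi^\mu$, it equals $-Y_\mu$, where $Y_\mu=-\log\langle e^{-bz_\mu^2/2}\rangle$. The bracket is the average over $U$ weighted by the other traits. By Jensen's inequality,
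\[
0\le Y_\mu\le ba_\mu^2+b\langle g_\mu^2\rangle,\qquad \E_{\xi^\mu}\,e^{\langle g_\mu^2\rangle/4}\le\sqrt2 .
\]
Thus $Y_\mu$ is the sum of a variable in $[0,ba_\mu^2]$ and a subexponential variable of scale $b$. It follows that
\[
\E_{\xi^\mu}\exp\big[s(Y_\mu-\E_{\xi^\mu}Y_\mu)\big]\le\exp\big[Cs^2b^2(1+a_\mu^4)\big]\qquad\text{for }|s|\le c/b .
\]
The increments of the martingale that reveals the traits one by one obey the same bound, again by Jensen's inequality. Now $b^2\sum_\mu(1+a_\mu^4)\le Ck_1L^9$ and $b\le L^4$, so
\[
\Prob\big(|\log Z-\E\log Z|\ge k_1/10\big)\le2e^{-ck_1L^{-9}} .
\]
For small $\psi$ this is less than the right-hand side of (\ref{PZ}). Hence $\E\log Z\ge-k_1/10-\log4$, and w.h.p.\ $Z\ge e^{-k_1/4}$. Finally $\E(Z-Z')\le5e^{-k_1}$, so w.h.p.\ $Z-Z'\le e^{-k_1/2}$.
\end{proof}

\subsection{Curvature around a balanced community}

For a vector $y$ that is non-negative outside $S$, let $\ell(y)=\sum_{j\notin S}y_j$. For a state of the system this is the total concentration of invaders. The following is a restricted eigenvalue inequality of the kind used in sparse regression \cite{BRT}. We need it up to the exact spectral edge.

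\begin{lemma}\label{curv}
For every $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)\in(0,1)$ with the following property. Let $0<\phi'<\alpha$ with $\phi\le(1-\delta)\phi'$, and put $\eps'=(\sqrt\alpha-\sqrt{\phi'})^2$. Let $\psi\le\kappa\phi'$, and let $1\le n\le N$ satisfy $n\log(eN/n)\le\kappa\phi'N$. Then for large $N$, with $\Q_U$-probability at least $1-e^{-k_1}$,
\begin{equation}\label{RE}
\|A^Ty\|^2\ge\eps'\Big(1-\frac1n\Big)\|y\|^2-(\alpha-\eps')\frac{\ell(y)^2}n
\end{equation}
for all $y$ that are non-negative outside $S$ and have $\sum_{i\in U}y_i=0$.
\end{lemma}

\begin{proof}
We first show that $\|A^Ty\|^2\ge\eps'\|y\|^2$ whenever $\sum_{i\in U}y_i=0$ and $y$ has at most $n$ non-zero entries outside $S$.

Put $B=A_{S_0}$. By (R1) the eigenvalues $\lambda_j$ of $BB^T$ satisfy $\lambda_j-\eps'\ge\delta\sqrt{\eps'\phi'}-o(1)$. So for $\zeta\in\mathbb R^P$,
\[
\min_{y_0}\big(\|B^Ty_0+\zeta\|^2-\eps'\|y_0\|^2\big)=\zeta^TM\zeta,\qquad M=I-B^T(BB^T-\eps')^{-1}B .
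\]
If $S_0$ is empty, $M=I$. The eigenvalues of $M$ are $1$, with multiplicity $P-k_0$, and the numbers $-\eps'/(\lambda_j-\eps')$. Therefore
\[
\|M\|\le\frac2\delta\sqrt{\frac\alpha{\phi'}},\qquad\|M\|_F^2\le\frac{5P}{\delta^2}.
\]
The smaller root in (R1) at $z=\eps'$ is at most $(\alpha-\phi-\eps')/(2\eps')$. Also $\alpha-\phi-\eps'=2\sqrt{\alpha\phi'}-\phi'-\phi\ge\delta\sqrt{\alpha\phi'}$. Hence
\begin{equation}\label{trace}
N^{-1}\tr M-\eps'\ge\tfrac12\delta\sqrt{\alpha\phi'}-o(1).
\end{equation}

It remains to show that $v^TAMA^Tv\ge\eps'$ for all unit vectors $v$ that vanish on $S_0$, sum to zero on $U$, and have at most $n$ further non-zero entries. For fixed $v$ this form equals $X^TMX/N$. By (\ref{subg}) its mean is $N^{-1}\tr M+o(1)$. By (R3) it deviates from its mean by $\delta\sqrt{\alpha\phi'}/10$ or more with probability at most $2e^{-c\delta^4\phi'N}$.

There are at most $\binom Nn\le e^{\kappa\phi'N}$ choices of the further entries. For each, take a $1/4$-net of the corresponding unit sphere with at most $9^{k_1+n}$ points. If $\kappa$ is a small multiple of $\delta^4$, the union bound over all net points is at most $e^{-\kappa\phi'N}\le e^{-k_1}$. The norm of a quadratic form is at most twice its largest absolute value on such a net. So $v^TAMA^Tv\ge N^{-1}\tr M-\delta\sqrt{\alpha\phi'}/5-o(1)$ for all admissible $v$, and (\ref{trace}) proves the first claim.

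We pass to general $y$ by Maurey's sampling argument, as in \cite{Ol}. Let $D=AA^T-\eps'I$, whose diagonal entries equal $\alpha-\eps'$. Let $y_{\rm out}$ be the part of $y$ outside $S$ and let $\ell=\ell(y)>0$. Replace $y_{\rm out}$ by the mean of $n$ independent vectors, each equal to $\ell\one_{\{j\}}$ with probability $y_j/\ell$. The result $\tilde y$ has mean $y$ and is covered by the first claim. Therefore
\[
0\le\E\,\tilde y^TD\tilde y=y^TDy+\frac{(\alpha-\eps')\ell^2-y_{\rm out}^TDy_{\rm out}}n\le y^TDy+\frac{(\alpha-\eps')\ell^2+\eps'\|y\|^2}n ,
\]
which is (\ref{RE}).
\end{proof}

\section{The discontinuous transition}

\subsection{Prescribed communities}

We now prove Theorem \ref{dense}. As $\eps\to0$, even a very small net trait vector dominates (\ref{F}), so we must be able to cancel it exactly. For this we use the fact that the convex hull of the trait vectors $\xi_j\in\mathbb R^P$ contains a ball. Sharper versions are proved in \cite{LPRT}.

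\begin{lemma}\label{hull}
If $\alpha$ is small enough, then w.h.p.\ for every $m\in\mathbb R^P$ there is $w\ge0$ with $A^Tw=-m$ and $\sum_jw_j\le8\sqrt N\|m\|$.
\end{lemma}

\begin{proof}
For a unit vector $\theta$ let $f(\theta)=N^{-1}\sum_j(\xi_j\cdot\theta)_+$. The second and fourth moments of $\xi_j\cdot\theta$ give $\E f(\theta)\ge1/(2\sqrt3)$. Hence $f(\theta)\ge1/4$ with probability at least $1-e^{-cN}$. For small $\alpha$ this holds w.h.p.\ on a $1/16$-net with at most $33^P$ points. W.h.p.\ $f$ is $2$-Lipschitz, since $\|A\|\le2$. So $\max_j\xi_j\cdot\theta\ge1/8$ for all unit $\theta$, and the convex hull of the $\xi_j$ contains the ball of radius $1/8$ about the origin. For $m\ne0$, write $-m/(8\|m\|)$ as a convex combination of the $\xi_j$ and rescale.
\end{proof}

\paragraph{Parameters.}
Put $\phi_*=\phi/(1-\delta)\le\alpha$. All values of $u$ in the theorem have $0<\eps\le\eps_*=(\sqrt\alpha-\sqrt{\phi_*})^2$. Let $\phi'=(1-\delta/2)\phi_*$, so that $\phi\le(1-\delta/2)\phi'$. Then
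\[
\eps'-\eps_*\ge\big(\sqrt{\phi_*}-\sqrt{\phi'}\big)^2\ge4\eta\alpha,\qquad \eta=\delta^3/64 .
\]
With $\eps_0=\eps_*+\eta\alpha$ we have $\eps\le\eps_0$, $\eta\alpha\le\eps_0$ and $\eps_0+3\eta\alpha\le\eps'\le\alpha$. We choose
\[
\psi=\phi\,\min\{\kappa(\delta/2),\,\delta^2/100\},\qquad b=L^4,\qquad n=\lfloor\psi N/(2L)\rfloor .
\]
The numbers $k_1$, $k$ and $P$ are comparable up to factors that depend only on $\delta$, and $L\to\infty$ as $\alpha\to0$. For small $\alpha$ these parameters are admissible in Lemmas \ref{plant} and \ref{curv}.

\paragraph{Balancing $S_0$.}
Let $\cE_U$ be the event that (\ref{RE}) holds and $\sum_\mu z_\mu^2\le PL^{-3}$. Where the second condition fails, (\ref{W1}) gives $W_U\le\exp(-PL/2+CP\log L)\le e^{-k_1}$. Together with Lemma \ref{curv} this gives the first bound in (\ref{hyp}). By convexity $-\log(1-\gamma^2\rho^2)\le\rho\log(1/\beta)$. So the right-hand side of (\ref{W2}) is at most $C|U\cap U'|\log L+o(N)$, which gives the second bound.

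By Lemma \ref{plant}, w.h.p.\ there is a set $U$ for which (\ref{RE}) holds and
\begin{equation}\label{msmall}
\|m\|^2\le\alpha k_1L^{-3}.
\end{equation}
We fix this $U$ and assume the conclusion of Lemma \ref{hull}. Neither depends on $u$, and the rest of the argument is deterministic.

\paragraph{A barrier against invaders.}
Since $F$ is homogeneous, we may work on the simplex $\sum_ix_i=k$. Put $y=x-\one_S$ and $\ell=\ell(x)$. Then $\sum_{i\in S}y_i=-\ell$ and $\|x\|^2=k-2\ell+\|y\|^2$. Minimising $F$ is the same as minimising
\begin{equation}\label{G}
G(x)=\frac{F(x)}\eps+k=\frac{\|A^Tx\|^2}\eps+2\ell-\|y\|^2 .
\end{equation}
Let $t=k_1^{-1}\sum_{i\in U}x_i$, so that $0\le t\le k/k_1\le C$. The vector $y'=x-t\one_S$ is admissible in (\ref{RE}) and has $\ell(y')=\ell$. It differs from $y$ by a multiple of $\one_S$, so $\|y'\|^2\ge\|y\|^2-\ell^2/k$.

We have $A^Tx=A^Ty'+tm$. For large $N$ we also have $(1-\eta)(1-1/n)\eps'\ge\eps'-2\eta\alpha\ge(1+\eta)\eps_0$. Therefore
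\[
\|A^Tx\|^2\ge(1-\eta)\|A^Ty'\|^2-\frac{t^2\|m\|^2}\eta\ge(1+\eta)\eps_0\|y'\|^2-\frac{\alpha\ell^2}n-C\|m\|^2 .
\]
In (\ref{G}) we replace $\eps$ by the larger number $\eps_0$ and insert this bound. Using (\ref{msmall}), $\eps_0\ge\eta\alpha$ and $n\le k$, we obtain
\[
G(x)\ge\eta\|y\|^2+2\ell-(2+\eta^{-1})\frac{\ell^2}n-CkL^{-3}.
\]
With $\ell_0=\eta n/3\ge ck/L$ it follows that
\begin{equation}\label{barrier}
G(x)\ge\eta\|y\|^2+\ell-CkL^{-3}\qquad\text{whenever }\ell\le\ell_0 .
\end{equation}

\paragraph{A state behind the barrier.}
Take $w$ from Lemma \ref{hull}, and let $x^*$ be the multiple of $\one_S+w$ with total concentration $k$. Then $A^Tx^*=0$, and (\ref{msmall}) gives
\[
\ell(x^*)\le8\sqrt N\|m\|\le CkL^{-3/2}.
\]
By (\ref{G}), $G(x^*)\le2\ell(x^*)$ for every $\eps>0$. For large $L$ the point $x^*$ thus lies in the compact set $\{\ell\le\ell_0\}$. By (\ref{barrier}), a minimiser $x$ of $G$ on this set satisfies
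\[
\eta\|x-\one_S\|^2+\ell(x)\le CkL^{-3/2}<\ell_0 .
\]
The constraint $\ell\le\ell_0$ is therefore inactive, and $x$ is a local minimiser on the whole simplex. Finally,
\[
\sqrt{k_0}\,\Big\|\frac xk-\frac{\one_{S_0}}{k_0}\Big\|\le\frac{\|x-\one_S\|}{\sqrt k}+\sqrt{\frac{k_1}k}\le CL^{-3/4}+\frac\delta{10}+o(1)\le\delta .
\]
Rescaling $x$ to total concentration $N$ proves Theorem \ref{dense}. \qed

\subsection{Number of stable communities}

We deduce the lower bound in Theorem \ref{count}(a). Apply Theorem \ref{dense} with $\delta_1=\delta^3/10$ in place of $\delta$, and with $k_0=\lfloor\phi N\rfloor$. By symmetry all sets $S_0$ of this size have the same failure probability, which tends to zero. By Markov's inequality, w.h.p.\ the conclusion holds for at least half of them.

Fix $u$ with $\phi\le(1-\delta_1)\phi_c$. Each of these sets $S_0$ has at most $\delta_1^2k_0$ elements outside some stable community $T$, and $|T|\le P+1$. A given $T$ therefore serves at most $2^{P+1}(eN/(\delta_1^2k_0))^{\delta_1^2k_0}$ sets. Since $\binom N{k_0}\ge(N/k_0)^{k_0}$, we get
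\begin{equation}\label{lower}
N^{-1}\log\cN\ge(1-\delta_1^2)\,\phi\log(1/\phi)-2\alpha .
\end{equation}
W.h.p.\ this holds at once for the finitely many multiples $\phi$ of $\delta_1\alpha$ in $[\delta_1\alpha,(1-\delta_1)\alpha]$.

If $u\ge\delta\alpha$ then $\phi_c\ge\delta^2\alpha$, so one of these multiples lies in $[(1-\delta/5)\phi_c,(1-\delta_1)\phi_c]$. For small $\alpha$ we also have $2\alpha\le(\delta/2)\phi_c\log(1/\phi_c)$. Then (\ref{lower}) gives the stated bound. \qed

\section{Weak co-operation pressure}

It remains to prove the lower bound in Theorem \ref{count}(b). If $u>\alpha/400$ then $\alpha\le400^2\phi_c$, and part (a) applies once $\phi_0$ is small. We therefore assume $u\le\alpha/400$. The communities are now too small to be balanced almost exactly. We balance them just enough to repel invaders.

Take $S_0$ empty, so that $S=U$ and $k=k_1$. In Lemma \ref{curv} take $\delta=1/2$ and $\phi'=\phi_c/16$, and put $\kappa_0=\kappa(1/2)/16$. Let
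\[
\psi=\kappa_1\phi_c,\qquad n=\Big\lfloor\frac{\kappa_0\phi_cN}{2L}\Big\rfloor,\qquad\frac{\gamma^2}\beta=2.4\,\frac{\psi L}\alpha .
\]
Here $\kappa_1<\kappa_0$ is a small absolute constant, and $\phi_0$ is chosen after $\kappa_1$ to make $L$ large. The last equation determines $b=\gamma/\beta$. It gives $\beta^{-1}\le4L$, hence $b\le4L$ and $\alpha b^2\le10\psi L^2$. So the parameters are admissible in Lemmas \ref{plant} and \ref{curv}. Define
\[
H=\alpha\gamma,\qquad\sigma^2=1.02\,\alpha\beta\psi,\qquad\tau=\gamma/50 .
\]
Then
\begin{equation}\label{scales}
2L\sigma^2=0.85H^2,\qquad\sigma\le C\sqrt{\kappa_1}\,u,\qquad2u\le H/100 .
\end{equation}
The second relation follows from (\ref{ucomp}). The third follows from $u\le\alpha/400$ if $\gamma\ge1/2$, and from $H\ge\sqrt{\alpha\psi L}\ge\sqrt{\kappa_1L}\,u$ otherwise.

\subsection{Partially balanced communities}

Let $r$ be the projection of $A_Um$ onto the vectors with zero sum. For $j\notin U$ let $e_j=(-(Am)_j-\sigma\sqrt{2L})_+$. Let $\cE_U$ be the event that (\ref{RE}) holds and that
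\begin{equation}\label{good}
\Big|\frac1{P\beta}\sum_\mu z_\mu^2-1\Big|\le\tau,\qquad\|r\|\le8\sigma\sqrt k,\qquad\|e\|\le4\sigma\sqrt k .
\end{equation}
We check that each of these conditions fails with $\Q_U$-probability at most $e^{-k}$. For (\ref{RE}) this is Lemma \ref{curv}.

Under $\Q_U$ the $z_\mu$ are i.i.d., and $\E_\Q e^{sz_\mu^2/2}\to(1-s\beta)^{-1/2}$ for $s\le b$. Chernoff's bound with $s=\pm\tau/(2\beta)$ shows that the first condition in (\ref{good}) fails with probability at most $2e^{-P\tau^2/9}$. This is below $e^{-k}$, because $P\gamma^2\ge\min(P/4,kL)$ and $P\ge k/\kappa_1$.

Now condition on the $z_\mu$ and assume the first condition, which gives $\|m\|^2\le N\sigma^2$. By (\ref{subg}), for a fixed unit vector $v$ on $U$ with zero sum, $v\cdot r$ exceeds $4\sigma\sqrt k$ with probability at most $e^{-4k}$. A $1/2$-net with at most $5^k$ points gives the bound on $\|r\|$.

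The $e_j$ are conditionally independent, and $\Q_U(e_j>s\sigma)\le\psi e^{-s^2/2}$ by Hoeffding's inequality. Hence $\E_\Q e^{e_j^2/(4\sigma^2)}\le1+\psi$. So $\|e\|>4\sigma\sqrt k$ has probability at most $e^{\psi N-4k}\le e^{-k}$. This proves the first bound in (\ref{hyp}).

For the second bound, use (\ref{W1}) and the inequality $-\gamma-\log(1-\gamma)\le\gamma^2/(2\beta)$. On $\cE_U$ they give
\[
\log W_U\le\Big(\frac14+\frac1{100}\Big)\frac{P\gamma^2}\beta+o(N)\le0.65\,kL .
\]
Since $\E W_{U'}=1$, this also bounds $\log\E[W_UW_{U'};\cE_U]$. By (\ref{W2}) the same logarithm is at most $P\gamma^2\rho^2/(2\beta)+o(N)=1.2\,kL\rho^2+o(N)$. The smaller of two numbers is at most their geometric mean, and $\sqrt{0.65\cdot1.2}<0.9$. So (\ref{hyp}) holds.

By Lemma \ref{plant}, w.h.p.\ the number of sets $U$ for which $\cE_U$ occurs is at least
\begin{equation}\label{many}
\binom Nk\,e^{-k/2-0.65kL}\ge e^{0.35kL-k/2}.
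\end{equation}

\subsection{Stable states}

Fix such a set $U$ and work on the simplex $\sum_ix_i=k$. Write $x=t\one_U+y$ with $t=1-\ell/k$, where $\ell=\ell(x)$. Then $\sum_{i\in U}y_i=0$ and
\[
F(x)=t^2F(\one_U)+2t\,(Am)\cdot y+y^TJy .
\]
We bound the three terms separately. By (\ref{scales}) and (\ref{good}),
\[
F(\one_U)\le k\big(\alpha\beta(1+\tau)-\alpha+2u\big)\le-0.97Hk,\qquad
(Am)\cdot y\ge-0.93H\ell-12\sigma\sqrt k\,\|y\| .
\]
By (\ref{ucomp}) we have $\alpha-\eps'\le2\sqrt{\alpha\phi'}\le u$, and hence $\eps'-\eps\ge u$. For large $N$, (\ref{RE}) then gives $y^TJy\ge\frac u2\|y\|^2-u\ell^2/n$. Since $(1-t^2)k\ge2t\ell$, these bounds combine to
\[
F(x)-F(\one_U)\ge0.08\,tH\ell-\frac{u\ell^2}n+\frac u2\|y\|^2-24\sigma\sqrt k\,\|y\| .
\]

Put $\ell_0=Hn/(50u)$. By (\ref{scales}), $\ell_0\le Ck/\sqrt{\kappa_1L}\le k/2$. So for $\ell\le\ell_0$ we have $t\ge1/2$ and
\begin{equation}\label{barrier2}
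F(x)-F(\one_U)\ge0.02H\ell+\frac u2\|y\|^2-24\sigma\sqrt k\,\|y\| .
\end{equation}
At $\ell=\ell_0$ the right-hand side is at least
\[
\frac{H^2n}{2500u}-\frac{288\sigma^2k}u\ge\frac{H^2}u\Big(\frac n{2500}-\frac{144k}L\Big).
\]
This is positive for small $\kappa_1$, because $nL/k\to\kappa_0/(2\kappa_1)$.

A minimiser $x$ of $F$ on $\{\ell\le\ell_0\}$ has $F(x)\le F(\one_U)$. It therefore has $\ell<\ell_0$ and is a stable state. By (\ref{barrier2}) it satisfies $\|y\|\le48\sigma\sqrt k/u\le C\sqrt{\kappa_1k}$. Each species of $U$ that is absent from $x$ contributes $t^2\ge1/4$ to $\|y\|^2$. For small $\kappa_1$, at most $k/10$ of them are absent.

By Proposition \ref{excl}, w.h.p.\ every stable community has at most $2\phi_cN$ species. It can then arise from at most $2^{2\phi_cN}(10eN/k)^{k/10}\le e^{0.1kL+Ck/\kappa_1}$ sets $U$. Comparing with (\ref{many}), for large $L$ we obtain
\[
\log\cN\ge kL/5\ge(\kappa_1/6)\,N\phi_c\log(1/\phi_c).
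\]
This completes the proof of Theorem \ref{count}. \qed

\section{Concluding remarks}

We have shown that, for small $\alpha$, typical samples of the fully connected Hebbian replicator model have exponentially many stable states at each $0<u<\alpha/2$. This confirms the suggestion of \cite{G} in a region that reaches the phase boundary. It also shows that the transition there is discontinuous in the number of stable states, and not only in the order parameters. Just below the transition, competitive exclusion is to leading order the only restriction on this number, and stable states lie close to almost every community in the size range of Theorem \ref{dense}.

Our results fall short of the whole non-ergodic phase. We expect the jump to persist for all $\alpha<1/2$, but we have not proved this. The construction uses states with nearly equal concentrations and needs $\log(1/\phi_c)$ to be large, and we have not computed the resulting thresholds. The neighbourhood of the continuous transition at $\alpha>1/2$ and the models with dilution are not treated.

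We have also not determined which stable states are reached from random initial conditions. The balancing species are found by a counting argument, and Huang and Sellke \cite{HS} have shown that robust local optima of spin glasses can be inaccessible to natural dynamics. It would be interesting to know whether the same is true of the states constructed here.

\begin{thebibliography}{99}
\bibitem{May} May R M 1972 \emph{Nature} \textbf{238} 413
\bibitem{DO} Diederich S and Opper M 1989 \emph{Phys. Rev. A} \textbf{39} 4333
\bibitem{OD} Opper M and Diederich S 1992 \emph{Phys. Rev. Lett.} \textbf{69} 1616
\bibitem{BBC} Biroli G, Bunin G and Cammarota C 2018 \emph{New J. Phys.} \textbf{20} 083051
\bibitem{OF} de Oliveira V and Fontanari J 2002 \emph{Phys. Rev. Lett.} \textbf{89} 148101
\bibitem{O} de Oliveira V 2003 \emph{Eur. Phys. J. B} \textbf{31} 259
\bibitem{SF} Santos D and Fontanari J 2004 \emph{Phys. Rev. E} \textbf{70} 061914
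\bibitem{G} Galla T 2005 Dynamics of random replicators with Hebbian interactions, arXiv:cond-mat/0507473
\bibitem{RCG} Rozas Garcia E, Crumpton M J and Galla T 2023 Niche overlap and Hopfield-like interactions in generalised random Lotka--Volterra systems, arXiv:2301.11703
\bibitem{AHMN} Akjouj I, Hachem W, Ma\"ida M and Najim J 2023 Equilibria of large random Lotka--Volterra systems with vanishing species: a mathematical approach, arXiv:2302.07820
\bibitem{Ros} Ros V, Roy F, Biroli G, Bunin G and Turner A M 2023 \emph{Phys. Rev. Lett.} \textbf{130} 257401
\bibitem{LR} Louis-Sarrola T and Ros V 2026 Fragile vs robust multiple equilibria phases in generalized Lotka--Volterra model with non-reciprocal interactions, arXiv:2602.10856
\bibitem{LLR} Lacroix-A-Chez-Toine B, Le Doussal P and Ros V 2026 Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324
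\bibitem{Subag} Subag E 2017 \emph{Ann. Probab.} \textbf{45} 3385
\bibitem{FW} Fyodorov Y V and Williams I 2007 \emph{J. Stat. Phys.} \textbf{129} 1081
\bibitem{BS} Bai Z and Silverstein J W 2010 \emph{Spectral Analysis of Large Dimensional Random Matrices} 2nd edn (Springer, New York)
\bibitem{Tal} Talagrand M 1996 \emph{Ann. Probab.} \textbf{24} 1
\bibitem{RV} Rudelson M and Vershynin R 2013 \emph{Electron. Commun. Probab.} \textbf{18} no.~82
\bibitem{GZ} Guionnet A and Zeitouni O 2000 \emph{Electron. Commun. Probab.} \textbf{5} 119
\bibitem{JP} Joag-Dev K and Proschan F 1983 \emph{Ann. Statist.} \textbf{11} 286
\bibitem{Fr} Frieze A M 1990 \emph{Discrete Math.} \textbf{81} 171
\bibitem{AC} Achlioptas D and Coja-Oghlan A 2008 \emph{Proc. 49th IEEE Symp. on Foundations of Computer Science} 793
\bibitem{Ho} Hoeffding W 1963 \emph{J. Amer. Statist. Assoc.} \textbf{58} 13
\bibitem{BRT} Bickel P J, Ritov Y and Tsybakov A B 2009 \emph{Ann. Statist.} \textbf{37} 1705
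\bibitem{Ol} Oliveira R I 2016 \emph{Probab. Theory Relat. Fields} \textbf{166} 1175
\bibitem{LPRT} Litvak A E, Pajor A, Rudelson M and Tomczak-Jaegermann N 2005 \emph{Adv. Math.} \textbf{195} 491
\bibitem{HS} Huang B and Sellke M 2025 Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427
\end{thebibliography}

\end{document}
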